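# FedAvg with Two-Sided Learning Rates Is Minimax Optimal for Federated Online and Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated online learning, $n$ workers face adversarial convex losses and communicate once every $K$ steps, for $T$ rounds. The optimal regret under noisy or bandit feedback has been open since Patel, Wang, Saha and Srebro (2023). We determine it up to universal constants, and show that federated averaging (FedAvg) with separate local and server learning rates attains it. With two-point bandit feedback in dimension $d$ and an adaptive adversary, the minimax average regret is $\Theta\big(\min\{1,\sqrt{(\min\{d,K\}+d/n)/(KT)}\}\big)$. With noisy gradients in dimension $d\ge T$, we also find the exact dependence on smoothness and heterogeneity. Heterogeneity has a price against an adaptive adversary and none against an oblivious one. In high dimension, the cube-root client-drift term of Local SGD turns out to be necessary for every algorithm, under either kind of feedback.

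## 1 Introduction

A deployed federated system makes predictions while it learns, and its data change over time. In step $k$ of round $t$, active worker $i$ plays a model $x^i_{t,k}\in\mathbb R^d$ and suffers a convex, $G$-Lipschitz loss $f^i_{t,k}$. Performance is measured by the average regret

$$
\mathcal R:=\frac1{nKT}\,\mathbb E\Big[\sum_{t,k,i}f^i_{t,k}(x^i_{t,k})-\min_{\|u\|\le D}\sum_{t,k,i}f^i_{t,k}(u)\Big].
$$

Two difficulties pull in opposite directions:

- **Losses change within a round.** Workers that keep their models fixed between communications suffer regret of order $GD/\sqrt T$, however large $K$ is.
- **Local feedback is noisy.** Workers that update locally follow their own noise and drift apart. Every model played on the way is charged.

Patel et al. (2023) showed that collaboration does not help when gradients are exact. For two-point bandit feedback, they proved that a form of FedAvg has regret

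$$
O\Big(\frac{GD}{\sqrt{KT}}+\frac{GD\sqrt d}{\sqrt{nKT}}+\frac{GD\,d^{1/4}}{\sqrt T}\Big).\tag{1}
$$

They also gave a refinement for smooth losses. The first two terms of (1) are the centralized rate. They left open whether the last term is necessary. This raises the question: *what does intermittent communication cost when feedback is noisy, and does a simple algorithm pay no more than that?*

We answer it using the central idea of Yang, Fang and Liu (2021), who studied a fixed non-convex objective. In their analysis the local learning rate controls drift, while its product with a server learning rate controls progress. Our contributions are these:

- For two-point feedback, we replace the last term of (1) by $GD\sqrt{\min\{d,K\}/(KT)}$. We prove a matching lower bound against adaptive adversaries for all $d,n,K,T$.
- For noisy gradients and $d\ge T$, we determine the minimax regret as a function of noise, smoothness and heterogeneity. FedAvg with two-sided learning rates attains it. With the server rate fixed at one, it does not.
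- Against oblivious adversaries, we remove heterogeneity from the upper bound. In high dimension we prove that the result is optimal for both kinds of feedback.

**Notation.** We index rounds by $0\le t<T$ and local steps by $0\le k<K$. The $n$ active workers may change arbitrarily between rounds, and we label them $1,\dots,n$ in each round. A bar denotes an average over these workers. Norms are Euclidean or spectral. The constants $c,C$, and those hidden in $O,\Omega,\Theta$, are universal.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 interprets them. Section 5 concludes. All proofs are in the appendix.

## 2 Related work

**Table 1.** The term added to the centralized regret. Here $\sigma^2$ is the gradient variance, $L$ the smoothness, $\zeta$ the heterogeneity, $s=\sigma/\sqrt K$ and $\lambda=(LDs^2/\sqrt T)^{1/3}$.

| Setting | Source | Additional term | Matching lower bound |
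|---|---|---|---|
| Two-point, adaptive | Shamir (2017), no communication | $GD\sqrt{d/(KT)}$ | for $n=1$ |
| Two-point, adaptive | Patel et al. (2023) | $GDd^{1/4}/\sqrt T$ | none |
| Two-point, adaptive | **This paper** | $GD\sqrt{\min\{d,K\}/(KT)}$ | Theorem 3(a) |
| Gradient, adaptive | **This paper** | $D\min\{G,s,\lambda+\sqrt{\zeta s}\}/\sqrt T$ | Theorem 2(a) |
| Either, oblivious | **This paper** | $D\min\{G,s,\lambda\}/\sqrt T$ | Theorems 2(b), 3(b) |

FedAvg is due to McMahan et al. (2017). Two-sided learning rates were analyzed by Karimireddy et al. (2020), Reddi et al. (2021) and Yang et al. (2021). Woodworth et al. (2020b) observed that they interpolate between Local SGD and minibatch SGD. Khaled et al. (2025) refined this for a fixed convex objective, using a regret identity close to our (4).

For a fixed objective, Woodworth et al. (2020a) bounded the drift of Local SGD by $D\lambda/\sqrt T=(L\sigma^2D^4/(KT^2))^{1/3}$. They also showed that Local SGD matches a single machine. Glasgow et al. (2022) proved that the drift term is tight for that algorithm, and Patel et al. (2026) sharpened such bounds under second-order heterogeneity. Other algorithms avoid the term. With identical objectives, the better of accelerated minibatch SGD and accelerated single-machine SGD is optimal up to logarithms (Woodworth et al., 2021).

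The closest work is Patel et al. (2023). Their smooth upper bound already contains counterparts of our terms $\lambda$ and $\sqrt{\zeta s}$. We claim no novelty for the appearance of these two terms in the upper bound against adaptive adversaries. For a single learner, the two-point rate is due to Duchi et al. (2015) and Shamir (2017).

Delay and dimension are known to separate in several delayed bandit problems (Cesa-Bianchi et al., 2019; Wan et al., 2024; Ryabchenko et al., 2026). Qiu et al. (2026) give matching bounds for network agents that are charged the global average loss. Lower bounds from delayed or global-loss models do not transfer to ours, because our workers get immediate feedback on the loss they are charged.

Our lower bounds use three classical tools: Assouad's bit-by-bit method, a chain rule for Hellinger distance (compare Jayram, 2009), and innovations from filtering theory. We prove the forms that we need.

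## 3 Minimax Regret and the Generalized FedAvg with Two-Sided Learning Rates

We run the algorithm studied by Yang et al. (2021) on the changing losses. Workers keep no state between rounds.

> **Algorithm 1: Online FedAvg with two-sided learning rates**
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
> 1. Each active worker $i$ sets $x^i_{t,0}=x_t$.
> 2. For $k=0,\dots,K-1$, it plays $x^i_{t,k}$, obtains a gradient estimate $g^i_{t,k}$, and sets $x^i_{t,k+1}=x^i_{t,k}-\eta_Lg^i_{t,k}$.
> 3. The server sets $x_{t+1}=x_t+\frac\eta n\sum_i(x^i_{t,K}-x_t)$.

Our lower bounds apply to all algorithms. A play may depend on a shared random seed, on all feedback from earlier rounds, and on the worker's own feedback in the current round. Plays are unconstrained, and we require only that they be integrable.

An *oblivious* adversary draws all losses in advance. An *adaptive* adversary chooses the losses of each step knowing all earlier plays and feedback.

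**Assumption 1 (Losses).** Each loss is convex and $G$-Lipschitz, and has an $L$-Lipschitz gradient. We allow $L\in[0,\infty]$, where $L=\infty$ imposes no smoothness.

**Assumption 2 (Heterogeneity).** At each step, $\frac1n\sum_i\|\nabla f^i_{t,k}(x)-\nabla\bar f_{t,k}(x)\|^2\le\zeta^2$ wherever the gradients exist. We allow $\zeta=\infty$.

**Assumption 3 (Feedback).** One of the following holds.

- *Gradient feedback.* The worker receives a subgradient at its play, plus noise. Given the past, the current plays and all losses chosen so far, the workers' noises are independent and centered, with second moments at most $\sigma^2$, where $\sigma>0$. The adversary chooses their laws.
- *Two-point feedback.* The worker plays two points, observes both loss values, and is charged their average. In this case we define $\sigma:=G\sqrt d$.

Put $s=\sigma/\sqrt K$ and $\lambda=(LDs^2/\sqrt T)^{1/3}$. Our rates are expressed through

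$$
\Psi(\zeta):=\min\Big\{GD,\ \frac{GD}{\sqrt{KT}}+\frac{\sigma D}{\sqrt{nKT}}+\frac D{\sqrt T}\min\big\{G,\ s,\ \lambda+\sqrt{\zeta s}\big\}\Big\}.\tag{2}
$$

### 3.1 Regret analysis for FedAvg

**Theorem 1.** *Let $\eta_L>0$ and $\eta\ge1$. Under Assumptions 1–3 with gradient feedback, Algorithm 1 satisfies*

$$
\mathcal R\le\frac{D^2}{2\eta\eta_LKT}+\frac{\sigma D}{\sqrt{nKT}}+\Phi,
$$

*where*

$$
\Phi=(\eta-1)\eta_L\Big(KG^2+\frac{\sigma^2}n\Big)+\frac{\eta_L}2\Big(G^2+\frac{\sigma^2}n+\kappa\sigma^2\Big).
$$

*Here $\kappa=\min\{1,\,32\eta_LLK+8\zeta/s\}$ for an adaptive adversary, and $\kappa=\min\{1,\,4\eta_LLK\}$ for an oblivious adversary.*

**Remark 1.** The two large quantities in $\Phi$ carry different rates. The cost $KG^2$ of a stale model is multiplied by $(\eta-1)\eta_L$. The unaveraged noise $\kappa\sigma^2$ is multiplied by $\eta_L$ alone. Either can be suppressed while the progress rate $\eta\eta_L$ stays fixed.

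**Corollary 1.** *Under either kind of feedback, suitable $\eta\in\{1,n\}$ and $\eta_L\ge0$ give $\mathcal R=O(\Psi(\zeta))$ against adaptive adversaries. Against oblivious adversaries they give $\mathcal R=O(\Psi(0))$, for every $\zeta$.*

The server learning rate cannot be dropped.

**Proposition 1.** *Consider gradient feedback with $L=\infty$, $K\ge2$ and $s\ge2G$. For $\eta=1$ and any constant $\eta_L$, Algorithm 1 has worst-case regret $\Omega(\min\{GD,D\sqrt{Gs/T}\})$.*

For example, if $s=G\sqrt n$ and $T\ge n$, this is worse than Corollary 1 by a factor of order $n^{1/4}$.

### 3.2 Lower bounds for gradient feedback

For oblivious adversaries we assume that the centralized statistical error is at most $LD^2$:

$$
\sigma D/\sqrt{nKT}\le LD^2.\tag{3}
$$

Some such condition is needed. On oblivious linear losses, noise has no effect on the expected regret of Algorithm 1.

**Theorem 2.** *Consider gradient feedback with $d\ge T$.*

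*(a) The minimax regret against adaptive adversaries is $\Theta(\Psi(\zeta))$.*

*(b) Under (3), the minimax regret against oblivious adversaries is $\Theta(\Psi(0))$, for every $\zeta$.*

**Remark 2.** The adaptive adversary hides a new signal in each round. It then subtracts from each worker's loss that worker's own best estimate of the signal. No worker can profit from what it has learned, while the comparator still profits. The correction is small, which explains the square-root dependence on $\zeta$.

### 3.3 Lower bounds for two-point feedback

**Theorem 3.** *Consider two-point feedback with $\zeta=\infty$.*

*(a) For all $d,n,K,T$ and $L$, the minimax regret against adaptive adversaries is*

$$
\Theta(\Psi(\infty))=\Theta\Big(GD\min\Big\{1,\sqrt{\frac{\min\{d,K\}+d/n}{KT}}\Big\}\Big).
$$

*(b) If $d\ge4n^2T^3$ and (3) holds, the minimax regret against oblivious adversaries is $\Theta(\Psi(0))$.*

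**Remark 3.** Part (b) does not follow from Theorem 2. Two function values estimate any one known directional derivative with variance $O(G^2)$, far below $\sigma^2=dG^2$. The signal must therefore have a hidden direction. The curvature that penalizes the workers must also spare the comparator without revealing it. We make the losses flat on a random subspace spanned by many directions, and draw each round's signal from among them.

## 4 Discussion

**Value of collaboration.** With two-point feedback and an adaptive adversary, whenever the regret is nontrivial, the workers are together as efficient as $\Theta(\min\{n,1+d/K\})$ centralized workers. Collaboration therefore starts to help at $d\approx K$, and gives linear speedup at $d\approx nK$. Bound (1) requires $d\gtrsim K^2$ and $d\gtrsim n^2K^2$, respectively.

**Local steps.** When $\lambda+\sqrt{\zeta s}\ll\min\{G,s\}$ and $n,K$ are large, local steps and averaging are both needed. Algorithms that fix their models within rounds pay order $GD/\sqrt T$. Algorithms that never communicate pay order $\min\{GD,sD/\sqrt T\}$. FedAvg can beat both by an unbounded factor, and it is optimal. The dichotomy of Woodworth et al. (2021) thus fails for online losses.

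**Linear speedup.** Suppose $G^2\le\sigma^2/n$, $n$ is large, and the centralized rate is nontrivial. In the setting of Theorem 2(b), that rate is attainable exactly when

$$
K\lesssim\frac{\sigma^2}{nG^2}\qquad\text{or}\qquad T\gtrsim\frac{n^3KL^2D^2}{\sigma^2}.
$$

A large server rate handles the first case, and $\eta=1$ handles the second. Against an adaptive adversary, the second case also requires $\zeta\lesssim\sigma/(n\sqrt K)$.

## 5 Conclusions and future work

We determined the minimax regret of federated two-point bandit convex optimization against adaptive adversaries in every dimension. In high dimension we did the same for noisy gradients and for oblivious adversaries. One algorithm with two learning rates attains all of these rates.

Three cases remain open: the smoothness term below the dimension thresholds of Theorems 2 and 3(b), lower bounds for two-point feedback with small $\zeta$, and constrained plays.

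## A Appendix: Proofs

Section A.1 treats Algorithm 1. Sections A.2 and A.3 prove the lower bounds, which Corollary 1 matches. The lemmas are collected in Sections A.4 and A.5.

### A.1 Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** Write $g=\nabla+\xi$, where $\nabla$ is the subgradient and $\xi$ is the noise. By convexity, for $\|u\|\le D$,

$$
\sum\big(f(x)-f(u)\big)\le\sum\langle g,x-u\rangle-\sum\langle\xi,x\rangle+D\Big\|\sum\xi\Big\|,
$$

where all sums run over $t,k,i$. The middle sum has mean zero. The last term has mean at most $D\sigma\sqrt{nKT}$. It remains to bound the first sum.

Fix a round and drop its index from local quantities. For families $a=(a^i)$ and $b=(b^i)$, define

$$
V(a,b)=\frac1n\sum_i\langle a^i-\bar a,b^i-\bar b\rangle,\qquad V(a)=V(a,a),\qquad [a]=\sqrt{\mathbb EV(a)}.
$$

Then $[\cdot]$ is a seminorm, and $[a]^2\le\frac1n\sum_i\mathbb E\|a^i\|^2$.

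Let $\Gamma^i=\sum_kg^i_k$. Since $x^i_k=x_t-\eta_L\sum_{j<k}g^i_j$,

$$
\sum_k\langle g^i_k,x^i_k-u\rangle=\langle\Gamma^i,x_t-u\rangle-\frac{\eta_L}2\|\Gamma^i\|^2+\frac{\eta_L}2\sum_k\|g^i_k\|^2.
$$

Average over $i$ and use $x_{t+1}=x_t-\eta\eta_L\bar\Gamma$. This gives

$$
\frac1n\sum_{i,k}\langle g^i_k,x^i_k-u\rangle=\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta\eta_L}+\frac{(\eta-1)\eta_L}2A_1+\frac{\eta_L}2A_2,\tag{4}
$$

where

$$
A_1=\|\bar\Gamma\|^2,\qquad A_2=\frac1n\sum_{i,k}\|g^i_k\|^2-V(\Gamma).
$$

Splitting $\bar\Gamma$ into gradients and noise gives $\mathbb EA_1\le2K^2G^2+2K\sigma^2/n$. We claim that

$$
\mathbb EA_2\le K(G^2+\sigma^2/n+\kappa\sigma^2).\tag{5}
$$

The theorem follows from (5) by summing (4) over rounds and dividing by $KT$.

If $\kappa=1$, then (5) follows from $V(\Gamma)\ge0$. So assume $\kappa<1$, which implies $\eta_LLK\le1/2$.

*Adaptive adversary.* In this case also $\zeta\le s$. Write $X_k=(x^i_k)_i$. Expanding $V(\Gamma)$ gives

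$$
A_2=\sum_k\|\bar g_k\|^2-2\sum_{j<k}V(g_j,g_k)=\sum_k\|\bar g_k\|^2+\frac2{\eta_L}\sum_kV(g_k,X_k).
$$

Comparing each gradient with its value at $\bar x_k$ gives $[\nabla_k]\le L[X_k]+\zeta$. Hence $M=\max_k[X_k]$ satisfies

$$
M\le\eta_L\sigma\sqrt K+\eta_LK(LM+\zeta),
$$

so $M\le4\eta_L\sigma\sqrt K$. Also $\mathbb EV(g_k,X_k)=\mathbb EV(\nabla_k,X_k)\le(LM+\zeta)M$. Therefore

$$
\mathbb EA_2\le K(G^2+\sigma^2/n)+K\sigma^2(32\eta_LLK+8\zeta/s),
$$

which is (5).

*Oblivious adversary.* Condition on all losses and on the earlier rounds. Let $\tilde x^i_k$ be worker $i$'s trajectory from $x_t$ with the noise set to zero. This trajectory is deterministic.

The quantity $M=\max_{i,k}(\mathbb E\|x^i_k-\tilde x^i_k\|^2)^{1/2}$ satisfies $M\le\eta_L\sigma\sqrt K+\eta_LLKM$. So $M\le2\eta_L\sigma\sqrt K$.

Write $\Gamma^i=N^i+B^i+E^i$, where $N^i=\sum_k\xi^i_k$ and $B^i=\sum_k\nabla f^i_k(\tilde x^i_k)$. Then $[N]\le\sigma\sqrt K$ and $[E]\le KLM$. Since $B$ is deterministic, $\mathbb EV(N,B)=0$. Thus

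$$
\mathbb EV(\Gamma)\ge\mathbb EV(N)-2[N][E]\ge\frac1n\sum_{i,k}\mathbb E\|\xi^i_k\|^2-\frac{K\sigma^2}n-4\eta_LLK^2\sigma^2.
$$

Together with $\mathbb E\|g^i_k\|^2\le G^2+\mathbb E\|\xi^i_k\|^2$, this gives (5). ∎

**Proof of Corollary 1.** Consider gradient feedback first. Taking $\eta_L=0$ gives regret at most $GD$. Substituting the following choices into Theorem 1 gives the three entries of the inner minimum in (2).

- For the entry $G$, take $\eta=n$ and $\eta\eta_L=D/\sqrt{KT(KG^2+\sigma^2/n)}$. Here $\Phi\le\frac32\eta\eta_L(KG^2+\sigma^2/n)$.
- For the entry $s$, take $\eta=1$ and $\eta_L=D/\sqrt{KT(G^2+\sigma^2)}$.
- For the entry $\lambda+\sqrt{\zeta s}$, take $\eta=1$ and

$$
\eta_L=\min\Big\{\frac D{\sqrt{KT(G^2+\sigma^2/n+K\zeta s)}},\ \Big(\frac{D^2}{LK^2T\sigma^2}\Big)^{1/3}\Big\}.
$$

For an oblivious adversary, put $\zeta=0$ in the last choice.

For two-point feedback, use the estimator of Lemma 4. It provides gradient feedback, with variance at most $CdG^2$, for the smoothed losses $f_\delta$. These satisfy Assumptions 1 and 2 by Jensen's inequality. Returning to the original losses and query points costs at most $3G\delta$, and $\delta>0$ is arbitrary. ∎

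**Proof of Proposition 1.** Work in one coordinate, with independent noises $\pm\sigma$.

First let every loss be $G|x|$. The noise accumulated within a round is symmetric and independent of $x_t$. By Lemma 5 and $s\ge2G$,

$$
\mathbb E|x^i_{t,k}|\ge\eta_L\big(\sigma\sqrt{k/2}-kG\big)\ge\eta_L\sigma\sqrt k/5.
$$

So the regret is at least $cG\eta_LKs$.

Next let every loss be $\gamma|x-D|$, with $\gamma=\min\{G,D/(2\eta_LKT)\}$. Every play has mean at most $\eta_L\gamma KT\le D/2$. So the regret is at least $\gamma D/2$.

If $\gamma=G$, we are done. Otherwise take the geometric mean of the two bounds. ∎

### A.2 Proof of Theorem 2

We use the Huber function $H_\mu(r)=\max_{|b|\le1}(br-\mu b^2/2)$. It is nonnegative, and it equals $r^2/(2\mu)$ for $|r|\le\mu$. By its definition,

$$
\langle b,x\rangle+H_\mu(\|x\|)\ge-\mu\|b\|^2/2\qquad\text{whenever }\|b\|\le1.\tag{6}
$$

For a closed convex set $S$, the function $H_\mu(\operatorname{dist}(x,S))$ is the Moreau envelope of the distance to $S$. It is therefore convex, $1$-Lipschitz and $(1/\mu)$-smooth.

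Let $\mathcal C_\nu$ be the law with density $\nu^{-1}\cos^2(\pi r/(2\nu))$ on $[-\nu,\nu]$. *Standard noise* means the following, drawn independently for each worker and step.

- Under gradient feedback, the signal occupies $b=1$ coordinate. We add $\mathcal C_\sigma$ noise to that coordinate of the gradient.
- Under two-point feedback, the signal occupies $b=d$ coordinates. We add $\langle\xi,x\rangle$ to the loss, where the coordinates of $\xi$ are independent with law $\mathcal C_{G/(2\sqrt d)}$. Then $\|\xi\|\le G/2$.

All comparators below are independent of this noise. The noise therefore contributes nothing to the expected loss of a play or a comparator. We call the feedback to one worker at one step a *reply*.

Steps 1 and 2 apply to both kinds of feedback and to every $d$.

**Step 1: the term $GD/\sqrt{KT}$.** Give all workers the loss $\pm Gx_1$, with a fresh uniform sign at every step. Their expected loss is zero. By Lemma 5, the regret is at least $GD/\sqrt{2KT}$.

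**Step 2: the term $\min\{GD,\sigma D/\sqrt{nKT}\}$.** Let $\gamma=\frac1{13}\min\{G,\sigma/\sqrt{nKT}\}$. Draw $\theta$ uniformly from $\{\pm1\}^b$, and put $u=-D\theta/\sqrt b$. Let $\beta$ be the posterior mean of $\theta$ given all workers' queries and replies before the current step.

Both constructions below use standard noise. In both, Lemma 3 gives $\mathbb E\|\beta\|^2/b\le1/2$.

The adaptive adversary uses the linear loss $\gamma\langle\theta-\beta,x\rangle/\sqrt b$. Each play has expected loss zero. The comparator has expected loss $-\gamma D(1-\mathbb E\|\beta\|^2/b)\le-\gamma D/2$.

The oblivious adversary uses $\gamma\langle\theta,x\rangle/\sqrt b+\gamma H_D(\|x\|)$, which is $L$-smooth by (3). By (6), each play has expected loss at least $-\gamma D/4$. The comparator has expected loss $-\gamma D/2$.

**Step 3: the smoothness term.** Let $\gamma_0=\min\{G,s,\lambda\}$, which we may assume is positive. Put

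$$
\gamma=\gamma_0/5,\qquad a=D/\sqrt T,\qquad\mu=as^2/\gamma_0^2\ge a.
$$

Draw independent uniform signs $\theta_t$. Assign a separate coordinate $x(t)$ to each round. In round $t$, every worker has the loss

$$
\gamma\big(\theta_tx(t)+H_\mu(x(t))\big),
$$

with standard noise. This adversary is oblivious and has no heterogeneity. The loss is $2\gamma$-Lipschitz, and its smoothness is $\gamma/\mu\le\gamma_0^3\sqrt T/(Ds^2)\le L$.

A worker has seen at most $K$ replies that involve $\theta_t$. By the gradient case of Lemma 3, its posterior mean satisfies $\mathbb E\beta^2\le10\gamma^2/s^2$. By (6), its expected loss is at least $-\gamma\mu\,\mathbb E\beta^2/2\ge-\gamma a/5$.

The comparator with coordinates $-a\theta_t$ has norm $D$ and loss at most $-\gamma a/2$. Hence $\mathcal R\ge c\gamma_0D/\sqrt T$.

**Step 4: the heterogeneity term.** Let $\gamma=\frac1{18}\min\{G,s,\sqrt{\zeta s}\}$, which we may assume is positive. Let $\rho=9\gamma/s\le1/2$. Work in one coordinate.

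In round $t$, draw a fresh uniform sign $\theta_t$ and independent $\xi^i_k\sim\mathcal C_\sigma$. Define

$$
Y^i_k=\gamma\theta_t+\xi^i_k,\qquad\beta^i_k=\mathbb E[\theta_t\mid Y^i_0,\dots,Y^i_{k-1}].
$$

Let $\tau$ be the first $k<K$ with $\frac1n\sum_i(\beta^i_k)^2>\rho^2$, and let $\tau=K$ if there is none.

For $k<\tau$, worker $i$ has loss $\gamma(\theta_t-\beta^i_k)x$ and receives $Y^i_k-\gamma\beta^i_k$. For $k\ge\tau$, all losses and replies are zero. This is an adaptive adversary with linear, $2\gamma$-Lipschitz losses. Its heterogeneity is at most $\gamma\rho\le\zeta$.

Lemma 3 and Doob's $L^2$ inequality give $\mathbb E\max_k(\beta^i_k)^2\le40\gamma^2/s^2$. By Markov's inequality, $\mathbb P(\tau<K)\le1/2$.

The posterior mean is an odd function of the observations. So $\theta_t\beta^j_k$ is a function of $(\theta_t\xi^j_l)_{l<k}$. By symmetry of the noise, the sequences $(\theta_t\xi^j_l)_l$ are independent of $\theta_t$ and of each other. This has two consequences.

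First, revealing $(|\beta^j_l|)_l$ for all $j\ne i$ does not change worker $i$'s posterior. These variables, together with $Y^i_{<k}$, the seed and the earlier rounds, determine its play and the event $\{k<\tau\}$. Its expected loss is therefore zero.

Second, the worker-averaged slopes in round $t$ sum to $\theta_tW_t$, where

$$
W_t=\gamma\sum_{k<\tau}(1-\theta_t\bar\beta_k)\ge\gamma\tau/2.
$$

The $W_t$ are identically distributed and independent of all the signs, and $\mathbb EW_t\ge\gamma K/4$. Take $u=-D\operatorname{sgn}(\sum_t\theta_t)$. Lemma 5 gives

$$
\mathcal R\ge\frac D{KT}\cdot\frac{\gamma K}4\cdot\sqrt{T/2}\ge\frac{\gamma D}{6\sqrt T}.
$$

**Conclusion.** We have

$$
\min\{G,s,\lambda+\sqrt{\zeta s}\}\le\min\{G,s,\lambda\}+\min\{G,s,\sqrt{\zeta s}\}.
$$

So the largest of the bounds in Steps 1–4 proves (a). The oblivious constructions in Steps 1–3 prove (b). ∎

### A.3 Proof of Theorem 3

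Steps 1 and 2 of Section A.2 supply the first two terms of (2). We prove the third.

#### Part (a)

Let $\gamma=\frac1{30}\min\{G,s\}$. In round $t$, draw a fresh uniform $\theta_t\in\{\pm1\}^d$. Worker $i$ has the linear loss $\gamma\langle\theta_t-\beta,x\rangle/\sqrt d$, with standard noise. Here $\beta$ is the posterior mean of $\theta_t$ given that worker's earlier queries and replies in this round.

Conditioning also on the seed, the earlier rounds and $\theta_0,\dots,\theta_{t-1}$ leaves this posterior unchanged. So every play has expected loss zero. Lemma 3 gives $\mathbb E\|\beta\|^2/d\le1/10$.

Let $S_j=\sum_t\theta_{tj}$ and $u_j=-D\operatorname{sgn}(S_j)/\sqrt d$. Averaging $\operatorname{sgn}(S_j)$ over the signs of the rounds after $t$ gives an expression $A_{tj}+B_{tj}\theta_{tj}$. Its coefficients depend only on earlier signs.

Let $S'$ be the sum of the earlier signs in coordinate $j$, and $S''$ the sum of the later ones. With $S'$ fixed,

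$$
B_{tj}=\mathbb P(S'+S''=0)+\tfrac12\mathbb P(|S'+S''|=1).
$$

By parity, one of these two terms vanishes. Lemma 5 then gives $0\le B_{tj}\le(T-t)^{-1/2}$. It also gives

$$
\sum_t\mathbb EB_{tj}=\sum_t\mathbb E[\theta_{tj}\operatorname{sgn}(S_j)]=\mathbb E|S_j|\ge\sqrt{T/2}.
$$

Since $\beta$ is the posterior mean,

$$
\mathbb E[(\theta_{tj}-\beta_j)\operatorname{sgn}(S_j)]=\mathbb E[B_{tj}(1-\beta_j^2)].
$$

Averaging over coordinates, workers and steps yields

$$
\mathcal R\ge\frac{\gamma D}T\Big(\sqrt{T/2}-\frac1{10}\sum_t(T-t)^{-1/2}\Big)\ge\frac{\gamma D}{2\sqrt T}.
$$

This proves (a). ∎

#### Part (b)

Let $\gamma_0=\min\{G,s,\lambda\}$ and $\rho=\gamma_0/s\le1$. We must show that $\mathcal R=\Omega(\gamma_0D/\sqrt T)$.

If $\rho^2\le1/n$, this follows from Step 2 of Section A.2. So assume $\rho^2>1/n$, which forces $n\ge2$. Set

$$
p=2n^2T^3,\qquad q=d-p,\qquad a=\frac D{8\sqrt T},\qquad\mu=\frac a{\rho^2},\qquad\gamma=c\gamma_0,
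$$

where $c$ is a small constant fixed at the end. The constants $C$ below do not depend on $c$. Note that $q\ge\max\{p,d/2\}$ and $a\le\mu\le na$. Write $H=H_\mu$.

**Step 1: the losses.** Draw a uniform sign matrix $\omega\in\{\pm1\}^{q\times p}$. Independently, draw column indices $l_0,\dots,l_{T-1}$ uniformly without replacement. Let $\mathcal E$ be the event $\|\omega\|\le7\sqrt q$. By Lemma 6, $\mathbb P(\mathcal E^c)\le e^{-q}$.

For $x=(z,y)\in\mathbb R^q\times\mathbb R^p$, define

$$
r_j(x)=\sqrt q\,z_j-\sum_l\omega_{jl}y_l,
$$

$$
\Lambda_{tj}(x)=\omega_{jl_t}r_j(x)+2H(r_j(x))+y_{l_t}+H\big((|y_{l_t}|-a)_+\big),
$$

$$
F_t(x)=\mathbf 1_{\mathcal E}\,\frac\gamma q\sum_j\Lambda_{tj}(x)+\gamma H\big((\|x\|-D)_+\big).
$$

Each loss in round $t$ is $F_t$, plus standard noise, plus an independent constant $\xi_0\sim\mathcal C_\Sigma$. The scale $\Sigma$ is chosen in Step 6. This adversary is oblivious.

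On $\mathcal E$, every unit vector $w$ satisfies

$$
\sum_jr_j(w)^2\le50q.\tag{7}
$$

Hence $F_t$ is convex, $25\gamma$-Lipschitz and $(102\gamma/\mu)$-smooth. For $c\le1/816$, these two constants are at most $G/2$ and $L$. So the losses satisfy Assumption 1.

Applying (6) twice also gives, for every $x$,

$$
\Lambda_{tj}(x)\ge-(a+\mu)\ge-2\mu.\tag{8}
$$

**Step 2: the comparator.** On $\mathcal E$, put $y_l=-a$ for $l\in\{l_0,\dots,l_{T-1}\}$ and $y_l=0$ otherwise. Put $z=\omega y/\sqrt q$ and $u=(z,y)$. Then $\|u\|\le a\sqrt{50T}\le D$. Every $r_j(u)$ vanishes, so $F_t(u)=-\gamma a$ for all $t$.

Off $\mathcal E$, take $u=0$. The comparator's expected average loss is at most $-0.99\gamma a$. It now suffices to show that the workers' expected average loss is at least $-\gamma a/2$.

**Step 3: distant queries.** Suppose the average of $\mathbb E\|x\|$ over all query points exceeds $D+4\mu$. Since $H((\|x\|-D)_+)\ge\|x\|-D-\mu/2$, inequality (8) shows that the workers' expected average loss is positive. We may therefore assume

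$$
\sum_{\text{queries }(x,x')}\mathbb E(\|x\|+\|x'\|)\le2nKT(D+4\mu)\le24nKT^{3/2}\mu.\tag{9}
$$

**Step 4: gains require information.** Let $\mathcal E_{jl}\subseteq\mathcal E$ be the event that $\|\omega\|\le7\sqrt q$ for both values of the entry $\omega_{jl}$. It depends only on the other entries, and its complement has probability at most $2e^{-q}$.

Fix a worker, a step in round $t$, and one of the two query points $x$. Write $l=l_t$. Let $\mathcal F_j$ be generated by the worker's information, all the column indices, and all entries of $\omega$ except $\omega_{jl}$. Put $\beta_j=\mathbb E[\omega_{jl}\mid\mathcal F_j]$.

The number $\alpha=r_j(x)+\omega_{jl}y_l$ is $\mathcal F_j$-measurable, and

$$
\Lambda_{tj}(x)\ge\omega_{jl}\alpha+2H(\alpha-\omega_{jl}y_l).
$$

If $|\beta_j|\le1/2$, each sign has conditional probability at least $1/4$. Convexity of $H$ and (6) then give

$$
\mathbb E[\Lambda_{tj}(x)\mid\mathcal F_j]\ge\beta_j\alpha+H(\alpha)\ge-\mu\beta_j^2/2.
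$$

If $|\beta_j|>1/2$, then (8) gives the lower bound $-8\mu\beta_j^2$.

Use these bounds on $\mathcal E_{jl}$, and use (8) on $\mathcal E\setminus\mathcal E_{jl}$. We obtain

$$
\mathbb EF_t(x)\ge-\gamma\mu\,(8I+4e^{-q}),\qquad I:=\frac1q\sum_j\mathbb E\big[\mathbf 1_{\mathcal E_{jl_t}}\beta_j^2\big].\tag{10}
$$

**Step 5: information in one reply.** Consider a query $(x,x')$ in some round $t'$, and any entry $(j,l)$. Work on $\mathcal E_{jl}$. Let $\Delta$ be the change in $F_{t'}$ when that entry is flipped. Put

$$
w=\frac{x-x'}{\|x-x'\|},\qquad v_{jl}=\frac{\Delta(x)-\Delta(x')}{\|x-x'\|},
$$

with both set to zero if $x=x'$. Let $w_l$ be the component of $w$ in the coordinate $y_l$. Define $m_l=1$ if $l=l_{t'}$, and $m_l=\min\{1,(|y_l|+|y'_l|)/\mu\}$ otherwise.

The only part of the directional derivative $\partial_wF_{t'}$ that changes is

$$
\frac\gamma q\big(\omega_{jl_{t'}}+2H'(r_j(\cdot))\big)\,r_j(w).
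$$

The factor in parentheses is at most $3$ in absolute value. On the segment from $x'$ to $x$, the flip changes it by at most $6m_l$. The flip changes $r_j(w)$ by $2|w_l|$. Integrating along the segment gives

$$
|v_{jl}|\le\frac{6\gamma}q\big(|w_l|+m_l|r_j(w)|\big).\tag{11}
$$

At the two query points, $\Delta$ agrees with the affine function of slope $v_{jl}w$ and intercept $\Delta(x)-v_{jl}\langle w,x\rangle$. Since $\Delta(0)=0$ and $\Delta$ is $G$-Lipschitz, this intercept is at most $2G\|x\|$ in absolute value. The flip therefore has the same effect on the reply as shifting $(\xi,\xi_0)$ by this slope and intercept.

Let $h^2_{jl}$ be the squared Hellinger distance between the two laws of the reply. Squared Hellinger distance is at most $2$, is subadditive over products, and does not increase under maps. Lemma 2 and the inequality $\min\{2,r^2\}\le\sqrt2|r|$ give

$$
h^2_{jl}\le\frac{10\,d\,v_{jl}^2}{G^2}+\frac{5G\|x\|}\Sigma.
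$$

Now use (7), (11), $d\le2q$, $m_l^2\le m_l$ and $\gamma^2/(dG^2)=c^2\rho^2/K$. The result is

$$
\frac1q\sum_j\mathbf 1_{\mathcal E_{jl}}h^2_{jl}\le\frac{Cc^2\rho^2}K\,(w_l^2+m_l)+\frac{5G\|x\|}\Sigma.\tag{12}
$$

**Step 6: total information.** Apply Lemma 1, conditioning on the seed, the column indices and the other entries. It bounds $I$ by the expected sum of (12), with $l=l_t$, over the replies the worker has seen.

At most $K$ of these replies belong to the current round. Each has $w_{l_t}^2+m_{l_t}\le2$.

Given the earlier rounds and their indices, $l_t$ is uniform over at least $p/2$ unused columns. By Cauchy–Schwarz, a query from an earlier round therefore satisfies

$$
\mathbb E[w_{l_t}^2+m_{l_t}]\le\frac2p\Big(1+\frac{\sqrt p}\mu\,\mathbb E(\|x\|+\|x'\|)\Big).
$$

By (9), these terms sum to at most $50nKT\sqrt{T/p}\le50K$.

Finally, take $\Sigma=120GnKT^{3/2}\mu/(c^2\rho^2)$. By (9), the last terms of (12) sum to at most $c^2\rho^2$ in expectation. Altogether, $I\le Cc^2\rho^2$.

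Substitute this into (10), and use $\mu\rho^2=a$, $\mu\le na$ and $q\ge2n^2$. We get

$$
\mathbb EF_t(x)\ge-\gamma a\big(8Cc^2+4ne^{-2n^2}\big)\ge-\gamma a/2
$$

once $c$ is a small enough universal constant. With Step 2, this gives $\mathcal R\ge0.49\gamma a=\Omega(\gamma_0D/\sqrt T)$. ∎

### A.4 Key lemmas

We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 1 (Learning one sign).** *Let $\theta$ be a uniform sign independent of $\mathcal F_0$, and let $\mathcal F_j$ be generated by $\mathcal F_0,Y_1,\dots,Y_j$. Let $h_j^2$ be the squared Hellinger distance between the two laws of $Y_j$ given $\mathcal F_{j-1}$ and $\theta=\pm1$. Then $\beta_N=\mathbb E[\theta\mid\mathcal F_N]$ satisfies*

$$
\mathbb E[\beta_N^2\mid\mathcal F_0]\le\sum_{j\le N}\mathbb E[h_j^2\mid\mathcal F_0].
$$

*Proof.* Let $\pi_\pm$ be the posterior probabilities before observation $j$. Let $p_\pm$ be the two conditional densities of $Y_j$, and put $p=\pi_+p_++\pi_-p_-$. Bayes' rule gives

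$$
\beta_j-\beta_{j-1}=2\pi_+\pi_-(p_+-p_-)/p.
$$

By Cauchy–Schwarz, $\pi_+\pi_-(\sqrt{p_+}+\sqrt{p_-})^2\le p$. So the increment has conditional second moment at most $4\pi_+\pi_-h_j^2\le h_j^2$. Martingale increments are orthogonal, so summing proves the claim. ∎

**Lemma 2 (Shifting the noise).** *If $\xi$ has independent $\mathcal C_\nu$ coordinates, then the laws of $\xi$ and $\xi+v$ satisfy $h^2\le\pi^2\|v\|^2/(4\nu^2)$.*

*Proof.* The square root $\phi$ of the one-dimensional density is Lipschitz. It satisfies $\int\phi\phi'=0$ and $\int(\phi')^2=\pi^2/(4\nu^2)$. So the square root $\varphi$ of the product density obeys

$$
\|\varphi(\cdot-v)-\varphi\|_{L^2}^2\le\|\partial_v\varphi\|_{L^2}^2=\pi^2\|v\|^2/(4\nu^2).\qquad∎
$$

**Lemma 3 (Learning a linear signal).** *Let $\theta$ be uniform on $\{\pm1\}^b$ and independent of an observer's initial information. The observer receives $N$ replies, with standard noise, from losses $\gamma\langle\theta,x\rangle/\sqrt b+\psi(x)$. Each query and each function $\psi$ is determined by what the observer already knows. Then the posterior mean $\beta$ satisfies*

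$$
\mathbb E\|\beta\|^2/b\le80N\gamma^2/\sigma^2.
$$

*Under gradient feedback, $80$ may be replaced by $10$.*

*Proof.* Under gradient feedback, flipping $\theta$ shifts a reply by $2\gamma$. Lemmas 1 and 2 give $\mathbb E\beta^2\le\pi^2N\gamma^2/\sigma^2$.

Under two-point feedback, let $P$ project onto the span of the two query points. Flipping $\theta_j$ has the same effect on the reply as shifting $\xi$ by $\pm2\gamma Pe_j/\sqrt d$. Since $\sum_j\|Pe_j\|^2\le2$, Lemma 2 bounds the sum over $j$ of the squared Hellinger distances by $8\pi^2\gamma^2/G^2$.

Apply Lemma 1 to each sign with the other signs revealed. By Jensen's inequality, revealing them can only increase $\mathbb E\beta_j^2$. Sum over $j$, divide by $d$, and use $\sigma^2=dG^2$. ∎

By Bayes' rule, the posterior in Lemma 3 is a function of the queries, the replies and the functions $\psi$ alone. An adaptive adversary can therefore compute it without knowing the algorithm's seed.

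### A.5 Auxiliary lemmas

**Lemma 4 (Shamir, 2017).** *Let $f$ be $G$-Lipschitz, and let $f_\delta(x)$ be its average over the ball of radius $\delta$ around $x$. For $v$ uniform on the unit sphere, the estimator*

$$
g=\frac d{2\delta}\big(f(x+\delta v)-f(x-\delta v)\big)v
$$

*satisfies $\mathbb Eg=\nabla f_\delta(x)$ and $\mathbb E\|g\|^2\le CdG^2$. Moreover, $|f_\delta-f|\le G\delta$.*

**Lemma 5.** *A sum $S$ of $N$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{N/2}$ and $\max_r\mathbb P(S=r)\le(N+1)^{-1/2}$.*

The first bound is Khinchin's inequality with the constant of Szarek (1976). The second is the standard bound on the central binomial coefficient.

**Lemma 6.** *For $p\le q$, a uniform sign matrix $\omega\in\{\pm1\}^{q\times p}$ satisfies $\mathbb P(\|\omega\|>7\sqrt q)\le e^{-q}$.*

*Proof.* Take $1/4$-nets of the two unit spheres, of sizes at most $9^q$ and $9^p$. The norm is at most twice the largest value of $v^\top\omega w$ over the nets. Hoeffding's inequality and a union bound give probability at most $9^{2q}e^{-49q/8}\le e^{-q}$. ∎
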